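# Trading rounds for link rate in low-rate message and state cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders of a finite multiple access channel each observe part of the channel state, and the decoder observes all of it. The encoders confer about their messages and states at total rate $C$, and either may speak first. We ask how much extra link rate makes up for a shorter conversation. For every channel, $r$ rounds at rate $\gamma C$ attain the weighted sum capacity of $T>r$ rounds at rate $C$, up to a loss $O(C)$, where
$$\gamma=1+\frac{h}{r+h-1},\qquad h=\Big\lceil\frac{T-r}{2}\Big\rceil .$$
For every $r$ and $T$, any smaller factor loses order $\sqrt C$ on some channel. Hence, whenever the cooperation gain is superlinear as $C\to0$, unlimited interaction is worth at most a doubling of a one-way link, and no fixed number of rounds reduces this worst-case factor. The proof rests on a martingale formula for the capacity that is accurate to $O(C)$, uniformly in the number of rounds.

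## I. Introduction

Transmitters that observe different parts of a channel state can use a side link to decide together how to transmit. Such a conference consumes link rate, and it consumes rounds of communication. This paper determines the worst-case price of one resource in terms of the other when the link rate is small.

Without states, Willems [2] showed that a single exchange between the encoders of a multiple access channel (MAC) is optimal. Permuter, Shamai and Somekh-Baruch [1] introduced the model studied here, in which the link carries both message and state information. They treated one-way cooperation and a two-way exchange separately. We ask how much faster a one-way link must be to replace a two-way conversation and, more generally, what it costs to replace $T$ rounds by $r$.

Two lines of work bear on this question. The first concerns interaction. Kaspi [3] characterized interactive source coding. Ma and Ishwar [4] showed that a second message can reduce the required rate by an arbitrarily large factor, and pointer chasing gives large separations for more rounds [5]. The information complexity of the AND function is not attained in finitely many rounds [6], and [7] gives a general convergence bound that depends on the alphabet sizes. On the other hand, interaction is essentially useless for estimating the correlation of certain sources [8].

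The second line concerns small cooperation rates. Noorzad, Effros and Langberg showed that a third node acting as a cooperation facilitator can produce a gain of infinite slope in the presence of states [9], and at least a square-root gain without them [10]. For a single decision maker, De Lara and Gossner [11] showed that a little information is most valuable when it breaks a tie. Ties are also the source of square-root gains in our setting. To our knowledge, the worst-case value of interaction in this regime has not been determined before.

We find that the unbounded savings from interaction are confined to the part of the gain that is linear in $C$. Above that order, the worst-case saving is exactly the factor $\gamma$ in the abstract. It is $2$ for two rounds against one, $3/2$ for three or four rounds against two, and $2$ for unlimited interaction against any fixed number of rounds. We assume finite alphabets and no input costs. The error constants depend on the state distribution, so the bounds are informative at low rates.

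We borrow two tools: the view of a conversation as a martingale of posteriors, as in Aumann and Hart [12], and the local quadratic approximation of divergence, as in [13].

Section II derives the capacity formula. Section III proves the exchange law and its optimality. Section IV gives examples and a comparison with state-only cooperation. The appendix contains the coding arguments.

## II. Cooperation in $r$ rounds

All logarithms are natural. The states $S=(S_1,S_2)$ are i.i.d. with law $P$ and support $\Omega$, and the channel $p(y|x_1,x_2,s)$ is memoryless. Encoder $i$ knows $S_i^n$ and a uniform message $M_i$ of rate $R_i$. The two messages and the state sequence are mutually independent.

**Definition 1.** In a code with $r$ rounds and link rate $C$, the encoders alternately send $J_1,\dots,J_r$, and either encoder may open. Round $t$ has speaker $i(t)$ and listener $j(t)$.

- $J_t$ is a function of $(M_{i(t)},S_{i(t)}^n,J^{t-1})$, and the product of the alphabet sizes of the $J_t$ is at most $e^{nC}$.
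- $X_i^n$ is a function of $(M_i,S_i^n,J^r)$.
- The decoder estimates $(M_1,M_2)$ from $(Y^n,S^n)$.

Fix weights $\lambda_1,\lambda_2\ge0$ with $\max_i\lambda_i=1$. Let $V_r(C)$ be the supremum of $\lambda_1R_1+\lambda_2R_2$ over rates achievable with vanishing average error. For $r=\infty$, the number of rounds is unrestricted and may grow with $n$. The settings of [1] have $r=1$ and $r=2$, and our $C$ corresponds to the total $C_{12}+C_{21}$ there.

A *strategy* is a pair $a=(p(x_1|s_1),p(x_2|s_2))$. If $\lambda_1=1$, its *profile* $u_a\in\mathbb R^\Omega$ is
$$u_a(s)=(1-\lambda_2)I(X_1;Y|X_2,S=s)+\lambda_2I(X_1,X_2;Y|S=s).$$
The case $\lambda_2=1$ is symmetric. Profiles are continuous in $a$ and take values in $[0,\log|\mathcal Y|]$. The weighted sum capacity without cooperation is $V_0=\max_a\langle P,u_a\rangle$. We call the maximizing strategies, and their profiles, *optimal*.

In this section $P$ is *indecomposable*: a function of $S_1$ that is almost surely a function of $S_2$ must be constant. This includes every law with full support. For $\{i,j\}=\{1,2\}$, a function $f$ of $s_i$, and $g\in\mathbb R^\Omega$, set
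$$q_i(f)=E\operatorname{Var}(f(S_i)|S_j),\qquad \|g\|_i^2=\max_f\{2\operatorname{Cov}_P(f,g)-q_i(f)\}.$$
The form $q_i$ is positive definite on mean-zero functions. So there is a unique mean-zero maximizer $F_ig$, it is linear in $g$, and
$$q_i(F_ig)=\operatorname{Cov}_P(F_ig,g)=\|g\|_i^2,\qquad \operatorname{Cov}_P(f,g)\le\sqrt{q_i(f)}\,\|g\|_i. \tag{1}$$
In particular, $\|\cdot\|_i^2$ is a quadratic form. For independent states, $\|g\|_i^2=\operatorname{Var}E[g(S)|S_i]$.

**Definition 2.** An $r$-round *plan* consists of an opening encoder, finite-valued random variables $W=(W_1,\dots,W_r)$ with any joint law, and a strategy $a(w)$ for each value $w$. Put $u_t=E[u_{a(W)}|W^t]\in\mathbb R^\Omega$ and $\Delta_t=u_t-u_{t-1}$. The *mean*, the *energies* and the *total energy* of the plan are
$$b=\langle P,u_0\rangle,\qquad e_t=E\|\Delta_t\|_{i(t)}^2,\qquad Q=\sum_{t=1}^r e_t .$$

**Theorem 1.** *For indecomposable $P$, define*
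$$\Phi_r(C)=\sup_{r\text{-round plans}}\big\{b+\sqrt{2CQ}\big\},\qquad \Phi_\infty=\sup_r\Phi_r .$$
*There is a constant $K$, depending only on $P$ and $|\mathcal Y|$, such that*
$$|V_r(C)-\Phi_r(C)|\le KC$$
*for all weights, all $C>0$ and all $1\le r\le\infty$.*

**Corollary 2.** *For indecomposable $P$, we have $V_r(C)=V_0+\kappa_r\sqrt C+o(\sqrt C)$ as $C\to0$. Here $\kappa_r^2$ is the supremum of $2Q$ over $r$-round plans that use only optimal strategies (plans of any finite length if $r=\infty$).*

A plan selects a strategy gradually, without looking at the states. In each round the speaker can bias the selection slightly toward strategies that suit its own state, and $e_t$ measures the benefit of doing so. Two special cases illustrate this.

*Case 1: One-way cooperation.* Here $\kappa_1^2=2\max_i\sup E\|u-Eu\|_i^2$, where $u$ is a random optimal profile. So $\kappa_1>0$ exactly when two optimal profiles differ in one of the two seminorms.

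*Case 2: Exactly two optimal profiles $u,u'$.* The martingale $u_t$ stays on a segment, and a variable in $[0,1]$ has variance at most $1/4$. Hence $\kappa_r=\max_i\|u-u'\|_i/\sqrt2$ for every $r$.

We prepare the proof with two lemmas. A *protocol* is a conditional law
$$P(w|s)=\prod_{t=1}^r P(w_t|w^{t-1},s_{i(t)})$$
on a finite set, together with strategies $a(w)$. Its *payoff* is $E\,u_{a(W)}(S)$, and its *cost* is
$$\mathcal I=\sum_tI(W_t;S_{i(t)}|S_{j(t)},W^{t-1})=I(W;S_1|S_2)+I(W;S_2|S_1).$$
Let $G_r(C)$ be the supremum of the payoff over $r$-round protocols with $\mathcal I\le C$, and let $G_\infty=\sup_rG_r$. The appendix proves the following by the methods of [1]–[3].

**Lemma 3.** *For every $P$ and $C>0$,*
$$G_r(C)\le V_r(C)\le\sup_{0\le c\le C}\{G_r(c)+C-c\}.$$
*The lower bound is achieved by conferences that depend only on the states. Both bounds also hold with a prescribed opener.*

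From now on $|\cdot|$ is the Euclidean norm on $\mathbb R^\Omega$, and $K$ denotes constants that depend only on $P$ and $|\mathcal Y|$.

A protocol determines a plan through the marginal law of $W$. Its posteriors $\pi_t=P_{S|W^t}$ form a martingale with $\pi_0=P$. By Bayes' rule, $\pi_t=\pi_{t-1}(1+\xi_t)$, where $\xi_t$ is a function of $s_{i(t)}$ with mean zero under $\pi_{t-1}$. Put
$$\delta_t=|\pi_t-P|,\qquad d_t=|\pi_t-\pi_{t-1}|,\qquad \Lambda=E\delta_r^2=\sum_tEd_t^2 .$$
Let $\phi(x)=(1+x)\log(1+x)-x$ and $D_i(\pi,\xi)=E_\pi\phi(\xi)-E_\pi\phi(E_\pi[\xi|S_j])$. This is the conditional divergence, given $S_j$, of $\pi(1+\xi)$ from $\pi$. The payoff equals $E\langle\pi_r,u_r\rangle$, and martingale increments at different times are orthogonal. Therefore
$$\text{payoff}=b+\sum_tE\operatorname{Cov}_{\pi_{t-1}}(\xi_t,\Delta_t),\qquad \mathcal I=\sum_tE\,D_{i(t)}(\pi_{t-1},\xi_t). \tag{2}$$

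**Lemma 4.** *For every law $\pi$ on $\Omega$, every $g$, and every function $\xi$ of $s_i$ with $E_\pi\xi=0$ and $|\xi|\le1/2$,*
$$|\operatorname{Cov}_\pi(\xi,g)-\operatorname{Cov}_P(\xi,g)|\le K|\pi-P|\,|\xi|\,|g|, \tag{3}$$
$$|2D_i(\pi,\xi)-q_i(\xi)|\le K(|\pi-P|+|\xi|)\,|\xi|^2. \tag{4}$$
*For indecomposable $P$, every protocol satisfies*
$$\sum_tE\big[\delta_{t-1}^2|\Delta_t|^2\big]\le K\Lambda,\qquad \Lambda\le K\mathcal I. \tag{5}$$

*Proof.* Expanding the covariances gives (3). Since $\phi(x)=x^2/2+O(|x|^3)$,
$$2D_i(\pi,\xi)=\min_v E_\pi(\xi-v(S_j))^2+O(|\xi|^3),$$
where $v$ may be restricted to $\max|v|\le\max|\xi|$. Replacing $\pi$ by $P$ changes each expectation by at most $K|\pi-P||\xi|^2$. This proves (4).

For the first bound in (5) we use the standard Carleson embedding argument. Let $m_t=\max_{k\le t}\delta_k^2$. Profiles are bounded, so
$$E\Big[\sum_{t>k}|\Delta_t|^2\,\Big|\,W^k\Big]=E\big[|u_r-u_k|^2\,\big|\,W^k\big]\le K.$$
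Summation by parts and Doob's inequality give
$$\sum_tE[m_{t-1}|\Delta_t|^2]=\sum_{k\ge1}E\Big[(m_k-m_{k-1})\sum_{t>k}|\Delta_t|^2\Big]\le K\,Em_r\le4K\Lambda .$$

For the second bound, given $\nu\in\mathbb R^\Omega$, let $\nu^{(i)}(s)=\nu(s_j)P(s_i|s_j)$, where $\nu(s_j)$ is the marginal. Consider the linear map $\nu\mapsto(\nu-\nu^{(1)},\nu-\nu^{(2)})$. It vanishes exactly when $\nu/P$ is both a function of $s_1$ and a function of $s_2$, that is, on the multiples of $P$. So it is injective on vectors that sum to zero, and
$$|\pi-P|^2\le K\sum_i|\pi-\pi^{(i)}|^2\le2K\sum_iD(\pi\|\pi^{(i)})$$
by Pinsker's inequality. Take $\pi=\pi_r$ and use $E\,D(\pi_r\|\pi_r^{(i)})=I(W;S_i|S_j)$. ∎

*Proof of Theorem 1.* Lemma 3 gives $G_r(C)\le V_r(C)\le G_r(C)+C$. It therefore suffices to compare $G_r$ with $\Phi_r$ for finite $r$, with constants independent of $r$.

**Achievability part.** Fix a plan with law $\mu$, and put $f_t=F_{i(t)}\Delta_t$. Then $E[f_t|W^{t-1}]=0$ and $|f_t|\le K\|\Delta_t\|_{i(t)}$. In particular, $|f_t|\le K|\Delta_t|$, which is bounded, and $\sum_tE|f_t|^2\le KQ$.

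For $\theta\ge0$, define a protocol recursively by
$$\xi_t=\theta\,(f_t-E_{\pi_{t-1}}f_t),\qquad P(w_t|w^{t-1},s_{i(t)})=\mu(w_t|w^{t-1})\big(1+\xi_t(s_{i(t)})\big).$$
There is $\theta_0>0$, depending only on $P$ and $|\mathcal Y|$, such that $|\xi_t|\le1/2$ whenever $\theta\le\theta_0$. The kernels are then nonnegative, and they sum to one because $E[\xi_t|W^{t-1}]=0$. Averaging a kernel over $\pi_{t-1}$ returns $\mu(w_t|w^{t-1})$. So $W$ still has law $\mu$, and $\pi_t=\pi_{t-1}(1+\xi_t)$.

Since $d_t\le K\theta|f_t|$, we have $\Lambda\le K\theta^2Q$. By Cauchy–Schwarz and (5),
$$\sum_tE\big[\delta_{t-1}|\Delta_t||f_t|\big]\le K\sqrt{\Lambda Q}\le K\theta Q .$$
By (1), $\operatorname{Cov}_P(\xi_t,\Delta_t)=\theta\|\Delta_t\|_{i(t)}^2$ and $q_{i(t)}(\xi_t)=\theta^2\|\Delta_t\|_{i(t)}^2$. Inserting (3) and (4) into (2) gives, for some constant $K_1$,
$$\text{payoff}\ge b+\theta Q-K_1\theta^2Q,\qquad \mathcal I\le\tfrac12\theta^2Q\,(1+K_1\theta). \tag{6}$$

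Let $\theta_*=\sqrt{2C/Q}$. If $Q=0$ or $\theta_*>\theta_0$, then $\sqrt{2CQ}\le2C/\theta_0$, and $\theta=0$ suffices. Otherwise take $\theta=\theta_*/(1+K_1\theta_*)$. Then (6) gives $\mathcal I\le C$ and a payoff of at least $b+\sqrt{2CQ}-4K_1C$.

**Converse part.** Fix a protocol with $\mathcal I\le C$. We claim that every step satisfies
$$\operatorname{Cov}_{\pi_{t-1}}(\xi_t,\Delta_t)\le\sqrt{2D_{i(t)}(\pi_{t-1},\xi_t)}\;\|\Delta_t\|_{i(t)}+K(\delta_{t-1}+d_t)\,d_t\,|\Delta_t|. \tag{7}$$
The left side equals $\langle\pi_t-\pi_{t-1},\Delta_t\rangle$, so it is at most $d_t|\Delta_t|$. Drop the indices and let $p_*=\min_\Omega P$. Then (7) holds if $d=0$ or $\delta+d\ge p_*/4$.

Otherwise $\pi\ge3p_*/4$ on $\Omega$, and so $d\le|\xi|\le4d/(3p_*)\le1/3$. Because $E_\pi\xi=0$,
$$\max|\xi|\le\max\xi-\min\xi\le2|\xi-E_P\xi|,$$
and therefore $q(\xi)\ge d^2/K$. Now (4) yields
$$\sqrt{q(\xi)}-\sqrt{2D}\le\frac{|q(\xi)-2D|}{\sqrt{q(\xi)}}\le K(\delta+d)d .$$
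Together with (3) and (1), this proves (7).

Take expectations in (7) and sum over $t$. By Cauchy–Schwarz, the first terms contribute at most $\sqrt{2\mathcal IQ}$. By Cauchy–Schwarz and (5),
$$\sum_tE[\delta_{t-1}|\Delta_t|d_t]+\sum_tE[d_t^2|\Delta_t|]\le K\Lambda\le K\mathcal I .$$
Hence
$$\text{payoff}\le b+\sqrt{2\mathcal IQ}+K\mathcal I\le\Phi_r(C)+KC. \tag{8}$$
This completes the proof. ∎

*Proof of Corollary 2.* Plans that use only optimal strategies give $\Phi_r(C)\ge V_0+\kappa_r\sqrt C$.

For the reverse bound, note that $Q\le K$ for every plan. So we need only consider plans with $V_0-b\le K\sqrt C$. Fix $\eta>0$. By compactness there is $\beta>0$ such that any profile farther than $\eta$ from all optimal profiles has mean at most $V_0-\beta$. The plan uses such profiles with probability at most $K\sqrt C/\beta$.

Replace each profile by a nearest optimal one. This changes $u_r$ by at most $\eta+o(1)$ in $L^2$. For fixed $W$, the quantity $\sqrt Q$ is a seminorm of $u_r$ bounded by $K(E|u_r|^2)^{1/2}$. Hence $\sqrt{2Q}\le\kappa_r+K\eta+o(1)$. Since $b\le V_0$, letting $\eta\to0$ finishes the proof. ∎

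## III. Trading rounds for link rate

For $1\le r<T<\infty$, define
$$h=\Big\lceil\frac{T-r}2\Big\rceil,\qquad N=r+2h-1,\qquad \gamma(r,T)=\frac N{N-h}=1+\frac h{r+h-1}.$$
Put $\gamma(r,\infty)=2$, which is the supremum of $\gamma(r,T)$ over $T$.

**Theorem 5.** *Let $1\le r<T\le\infty$ and $\gamma=\gamma(r,T)$.*

1. *For every state law $P$ there is a constant $K$, depending only on $P$ and $|\mathcal Y|$, such that*
$$V_T(C)\le V_r(\gamma C)+KC$$
*for every channel, all weights and all $C>0$.*

2. *For every $0<\gamma'<\gamma$ there are $\eta>0$ and a channel with independent states and binary output whose sum capacities satisfy*
$$V_T(C)\ge V_r(\gamma'C)+\eta\sqrt C$$
*for all sufficiently small $C>0$.*

Thus, if $(V_T(C)-V_0)/C\to\infty$, then $r$ rounds at rate $\gamma C$ recover at least a fraction $1-o(1)$ of the $T$-round gain. This holds whatever the order of that gain. In the square-root regime, the supremum of $\kappa_T/\kappa_r$ over channels is exactly $\sqrt{\gamma(r,T)}$.

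The idea of part 1 is that a message drawn without looking at the states can be drawn by either encoder. Giving up the energy of one round therefore lets its two neighbors merge. For part 2 we need channels with prescribed optimal profiles.

**Lemma 6.** *Let $S_1,S_2$ be independent and uniform, and let $\{z_\alpha\}$ be finitely many mean-zero functions of $s$. For all small $\epsilon>0$ there is a binary-output channel whose optimal profiles for the sum rate are exactly $c_\alpha=\frac13+\epsilon z_\alpha$.*

*Proof.* Let $p_*=1/|\Omega|$ and $\epsilon\max|z_\alpha|\le p_*/3$, so that $0\le c_\alpha<\log2$. Take $X_1=(A_1,B)$ and $X_2=A_2$, where the $A_i$ are labels and $B$ is a bit. If $A_1=A_2=\alpha$, send $B$ through a binary symmetric channel of capacity $c_\alpha(s)$. Otherwise output a fair coin. Then
$$u_a(s)\le\log2-H(Y|X_1,X_2,S=s)=E\big[c_{A_1}(s)\mathbf 1\{A_1=A_2\}\,\big|\,S=s\big].$$
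A common constant label $\alpha$ and a uniform $B$ give the profile $c_\alpha$, whose mean is $1/3$. Any other pair of deterministic label maps disagrees with probability at least $p_*$, so the bound has mean at most $(1-p_*)(1+p_*)/3<1/3$. For randomized labels the bound is an average over deterministic maps. An optimal strategy therefore uses a common constant label $\alpha$. Its profile is at most $c_\alpha$ and has the same mean, so it equals $c_\alpha$. ∎

*Proof of Theorem 5.*

**Achievability part.** Suppose first that $P$ is indecomposable and $T<\infty$. Fix a $T$-round plan with mean $b$ and total energy $Q$. We construct an $r$-round plan with the same mean and total energy at least $Q/\gamma$.

*Deleting rounds.* Note that $N\in\{T,T-1\}$ and $N\ge2h$. For $x\in\mathbb Z_N$, delete every round $t\in\{1,\dots,T\}$ whose residue modulo $N$ lies in
$$\{x,\;x+2,\;\dots,\;x+2(h-1)\}.$$
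These are $h$ distinct residues, no two of them consecutive modulo $N$. So no two deleted rounds are adjacent. Each round is deleted for exactly $h$ of the $N$ values of $x$. Hence some $x$ retains energy at least $(1-h/N)Q=Q/\gamma$.

Call a maximal block of successive retained rounds with the same speaker a *run*. Initially there are $T$ runs. Since the deleted rounds are nonadjacent, each interior deletion removes two runs, and deleting round $1$ or round $T$ removes one.

- If $N=T$, rounds $1$ and $T$ have consecutive residues, so at most one of them is deleted. At most $T-2h+1=r$ runs remain.
- If $N=T-1$, rounds $1$ and $T$ have the same residue, so each deleted residue removes two runs. Exactly $T-2h=r$ runs remain.

*Merging rounds.* Partition $\{1,\dots,T\}$ into intervals, each containing exactly one run. Make the variables $W_t$ in an interval $H$ into a single round, spoken by the speaker $i$ of its run. The new speakers alternate, and the mean $b$ is unchanged. By orthogonality, the new round has energy
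$$E\Big\|\sum_{t\in H}\Delta_t\Big\|_i^2=\sum_{t\in H}E\|\Delta_t\|_i^2\ \ge\sum_{t\in H\text{ retained}}e_t .$$
After padding with constant rounds if necessary, this is the required plan.

It follows that $\Phi_T(C)\le\Phi_r(\gamma C)$. The same holds for $T=\infty$, because every $\gamma(r,T)$ is at most $2$. Theorem 1 now gives part 1 for indecomposable $P$.

*General states.* Let $Z$ be the connected component that contains $S$ in the bipartite graph with edge set $\Omega$. Both encoders know $Z$, and each $P_{S|Z=z}$ is indecomposable. A protocol for $P$ gives a protocol for each component. Conversely, protocols for the components with a common opener combine into one protocol, since announcing $Z$ costs nothing. In both directions, payoff and cost are averaged over $Z$.

So define $\Phi_r$ using one plan per component, with a common opener, and with $b$ and $e_t$ averaged over $Z$. The bounds (6) average when one $\theta$ is used for all components, and (8) averages by Cauchy–Schwarz. Theorem 1 therefore holds for this $\Phi_r$. Applying the deletion argument to the averaged energies proves part 1 in general.

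**Converse part.** We may assume $T<\infty$. We use a tree in which the encoders take turns choosing the next branch, in the spirit of pointer chasing [5].

*The channel.* Consider the words $v$ of lengths $1,\dots,N$ over an alphabet of size $\ell$. Odd lengths belong to Encoder 1 and even lengths to Encoder 2. Take independent uniform states, on alphabets large enough that there are orthonormal mean-zero functions $\psi_v$, each depending only on the state of its owner. For each word $\alpha$ of length $N$, put
$$z_\alpha=\sum_{v\preceq\alpha}\psi_v,$$
where $v\preceq\alpha$ means that $v$ is a prefix of $\alpha$. Use the channel of Lemma 6. Here $\|\sum_vg_v\psi_v\|_i^2$ is the sum of $g_v^2$ over the words owned by Encoder $i$.

*With $T$ rounds.* Reveal a uniform word one letter per round, which takes $N\le T$ rounds. In round $t$, the coefficients of the $\ell$ children of the current word change from $\epsilon/\ell$ each to $\epsilon$ times a unit vector. So $e_t\ge\epsilon^2(1-1/\ell)$, and
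$$\kappa_T^2\ge2\epsilon^2N(1-1/\ell). \tag{9}$$

*With $r$ rounds.* Any plan that uses only optimal strategies determines a random word $L$ of length $N$. Define
$$\rho_{t,k}=E\sum_{v\text{ of length }t}\Pr(v\preceq L\,|\,W^k)^2,\qquad 1\le t\le N,\quad 0\le k\le r .$$
These numbers lie in $[0,1]$. They are nonincreasing in $t$, and nondecreasing in $k$ by Jensen's inequality. Orthogonality of martingale increments gives
$$Q=\epsilon^2\sum_{k=1}^r\ \sum_{t\text{ owned by }i(k)}(\rho_{t,k}-\rho_{t,k-1}).$$
For $y\in(0,1)$, let $\tau_k(y)$ be the number of $t$ with $\rho_{t,k}>y$. Then $0\le\tau_0\le\dots\le\tau_r\le N$, and
$$\rho_{t,k}-\rho_{t,k-1}=\int_0^1\mathbf 1\{\tau_{k-1}(y)<t\le\tau_k(y)\}\,dy .$$
At most $(\tau_k-\tau_{k-1}+1)/2$ integers in $(\tau_{k-1},\tau_k]$ have a given parity. For each $y$, the total count is therefore at most $\lfloor(N+r)/2\rfloor=N-h$. Hence, for either opener,
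$$\kappa_r^2\le2\epsilon^2(N-h). \tag{10}$$

By (9) and (10), $\kappa_T^2>\gamma'\kappa_r^2$ once $\ell$ is large. Corollary 2 gives part 2. ∎

## IV. Examples and comparison to state-only cooperation

*A square-root gain on an open set of channels.* Let $S_1,S_2$ be independent uniform signs, and let $X_i\in\{\text{idle},0,1\}$. If only Encoder $i$ is active, its bit crosses a binary symmetric channel of capacity $c(1+\beta S_i)$, where $0<\beta<1$ and $0<c(1+\beta)\le\log2$. Otherwise the output is a fair coin.

Apply the entropy bound in the proof of Lemma 6 to the deterministic activity rules. The sum rate $c$ is attained only when one encoder always sends a uniform bit and the other is always idle. Every other pair of rules gives at most $c(1+\beta)/2$. By Case 2, the gain is $c\beta\sqrt{C/2}+o(\sqrt C)$ for every $r$.

The square-root gain does not depend on the symmetry of this channel. Take small disjoint closed neighborhoods of the two optimal strategies. For small $\eta>0$, move the weights from $(1,1-\eta)$ through $(1,1)$ to $(1-\eta,1)$. Along this path all optimal strategies lie in the interiors of the two neighborhoods. At each end they lie only in the neighborhood that serves the favored user. By compactness, these properties persist under small changes of the channel law. Since the path is connected, some weight then has optimal strategies in both neighborhoods, and $\kappa_1>0$ for that weight.

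*Binary states for which no finite number of rounds is optimal.* We use a four-point configuration of the type found by Aumann and Hart [12]. Apply Lemma 6 with uniform signs and $z(s)=xs_1+ys_2$, where
$$(x,y)\in\mathcal Z=\{(1,2),\,(2,-1),\,(-1,-2),\,(-2,1)\}.$$
A plan that uses only optimal strategies is now a planar martingale ending in $\mathcal Z$. Encoder 1 collects the squared horizontal increments in its rounds, and Encoder 2 the squared vertical ones. We claim that for $2\le r<\infty$,
$$5-18\cdot3^{-r}\le\frac{\kappa_r^2}{2\epsilon^2}\le\frac5{1+10^{-r}}. \tag{11}$$
It follows that $\kappa_r<\kappa_\infty=\sqrt{10}\,\epsilon$ for every finite $r$.

For the lower bound, move from the origin to $\pm(1,0)$. Then move to $\pm(1,2)$ with probability $1/3$, and to $\pm(1,-1)$ otherwise. In each later round, a corner $(\pm1,\pm1)$ moves along the speaker's axis to $\mathcal Z$ with probability $2/3$, and to the next corner otherwise. After $r$ rounds the process is at a corner with probability $2\cdot3^{1-r}$. The energy collected is its mean squared length, $5-18\cdot3^{-r}$. The corners lie in the convex hull of $\mathcal Z$, so they can be split into points of $\mathcal Z$ within the last round without reducing the energy.

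For the upper bound, work in the planar coordinates. Let $v_t=E|u_r-u_t|^2$, and let $\omega_t$ be the mean squared increment in the listener's coordinate in round $t$. The squared distance between two points of $\mathcal Z$ is at most ten times their squared difference in either coordinate. Applying this to two conditionally independent copies of $u_r$ given $W^{t-1}$ gives $v_{t-1}\le10(\omega_t+v_t)$. Thus $Q\le v_0\le10^r\sum_t\omega_t$, while $Q+\sum_t\omega_t=v_0\le5$. This proves (11).

*The linear term in Theorem 5 cannot be dropped.* Let the states be independent uniform bits, and let $X_1=(A_1,B)$ and $X_2=A_2$ consist of bits. Set $Y=B$ if $A_1=A_2=S_1\oplus S_2$, and let $Y$ be a fair coin otherwise. With one round, the opener's label is correct with probability $1/2$. So the sum capacity is $\frac12\log2$ at every link rate. With two rounds and $C\le2\log2$, the encoders can exchange their states on a fraction $C/(2\log2)$ of the channel uses, which gains $C/4$. No increase of a one-way link recovers this gain.

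### A. Splitting the link

In [1], a fixed division of the link into a message part and a state part is shown to be suboptimal in an example. In the square-root regime, by contrast, assigning the whole link to the states is exactly optimal.

**Proposition 7.** *If $P$ is indecomposable and $\kappa_r>0$, then for all sufficiently small $C>0$, $V_r(C)$ is achieved by conferences that do not depend on the messages.*

*Proof.* The proofs in Section II also apply with a prescribed opener. An opener whose coefficient is zero is suboptimal for small $C$, so fix one with coefficient $\kappa>0$. Its function $G_r$ is concave by time sharing, and $G_r(C)=V_0+\kappa\sqrt C+o(\sqrt C)$. For $0\le c<C$,
$$\frac{G_r(C)-G_r(c)}{C-c}\ge\frac{G_r(4C)-G_r(C)}{3C}=\frac{\kappa+o(1)}{3\sqrt C}.$$
For small $C$ the right side exceeds one, so the two bounds in Lemma 3 coincide. ∎

## Appendix

*Proof of Lemma 3.* By symmetry, assume $\lambda_1=1$.

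**Converse part.** Fix a code, and write $J=J^r$. For a time $k$, put $U_k=(S_1^{k-1},S_{2,k+1}^n)$, as in [1], [3]. This variable is independent of the state pair $S_k$.

Given $(U_k,S_k)$, the blocks $(M_1,S_{1,k+1}^n)$ and $(M_2,S_2^{k-1})$ are independent, and their laws depend only on $U_k$. Encoder $i$'s message and state sequence are determined by its block, $U_k$ and $S_{i,k}$. Conditioning on a conference message restricts only the speaker's block. By induction on $t$, the blocks remain independent given $(U_k,S_k,J^t)$, and the law of block $i$ depends on $S_k$ only through $S_{i,k}$.

Choose a time $\sigma$ uniformly and independently. Put $W_1=(\sigma,U_\sigma,J_1)$ and $W_t=J_t$ for $t>1$, and let $(S,X_1,X_2,Y)$ be the variables at time $\sigma$. By the preceding paragraph, $W$ is a protocol, and the inputs follow a strategy $a(W)$.

The chain rule and the i.i.d. property give
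$$nI(W;S_1|S_2)=\sum_kI(S_{1,k};J|U_k,S_{2,k})\le\sum_kI(S_{1,k};J,S_2^{k-1}|U_k,S_{2,k})=I(S_1^n;J|S_2^n).$$
Reversing time gives $nI(W;S_2|S_1)\le I(S_2^n;J|S_1^n)$.

The same induction, applied to $M_1$ and $M_2$ given $S^n$, shows that $I(S_{j(t)}^n;J_t|S_{i(t)}^n,J^{t-1})=0$. Hence
$$n\mathcal I\le\sum_tI(S_{i(t)}^n;J_t|S_{j(t)}^n,J^{t-1})\le I(S^n;J).$$
Since $H(J)\le nC$, we obtain $\mathcal I\le C$ and $H(J|S^n)\le n(C-\mathcal I)$.

Fano's inequality and memorylessness now give, with $\epsilon_n\to0$,
$$\begin{aligned}
nR_1&\le H(J|S^n)+I(M_1;Y^n|M_2,J,S^n)+n\epsilon_n\\
&\le n\big[C-\mathcal I+I(X_1;Y|X_2,S,W)+\epsilon_n\big],\\
n(R_1+R_2)&\le H(J|S^n)+I(M_1,M_2;Y^n|J,S^n)+n\epsilon_n\\
&\le n\big[C-\mathcal I+I(X_1,X_2;Y|S,W)+\epsilon_n\big].
\end{aligned}$$
Adding these with weights $1-\lambda_2$ and $\lambda_2$ gives
$$R_1+\lambda_2R_2\le G_r(\mathcal I)+C-\mathcal I+\epsilon_n .$$
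No error term depends on the number of rounds, so this also covers $r=\infty$.

**Achievability part.** Fix a protocol with $\mathcal I<C$. We use the standard interactive Wyner–Ziv code ([3]; see also [14, Ch. 20]), which gives the following. Suppose round $t$ has rate above $I(W_t;S_{i(t)}|S_{j(t)},W^{t-1})$. Then there are deterministic conferences, depending only on the states, after which both encoders hold the same length-$n$ sequence $\mathbf w$, jointly typical with $S^n$ under $P_{SW}$, with probability tending to one. The decoder can compute $\mathbf w$ from $S^n$.

For each $(m_i,s_i^n,\mathbf w)$, draw a codeword independently, generating its $k$th letter from the strategy $a(\mathbf w_k)$ and the state $s_{i,k}$. Given a typical pair $(s^n,\mathbf w)$, this is an ordinary random MAC code with side information at the decoder. Joint typicality decoding achieves every rate pair with
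$$R_1<I(X_1;Y|X_2,S,W),\quad R_2<I(X_2;Y|X_1,S,W),\quad R_1+R_2<I(X_1,X_2;Y|S,W),$$
where the individual constraint is omitted for a user of rate zero. The corner $\big(I(X_1;Y|X_2,S,W),\,I(X_2;Y|S,W)\big)$ has weighted sum equal to the payoff.

If $\mathcal I=C$, time-share with an arbitrarily small fraction of non-cooperative transmission. Hence $V_r(C)\ge G_r(C)$. Neither part of the proof changes the opener. ∎
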